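# Better than Quadratic: Answering Multiple Relational Queries with a Small Privacy Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong, Sun and Yi showed that $d$ nonnegative select-join-aggregate queries with self-joins can be answered under user-level $(\varepsilon,\delta)$-differential privacy with $\ell_2$ error $\tilde O(\sqrt d\cdot\mathrm{DS}/\varepsilon^2)$, where DS is the largest $\ell_2$ contribution of a user. Without self-joins, the error is only linear in $1/\varepsilon$. We narrow this gap, for $\varepsilon\le1$, in two ways. For arbitrary joins, we give a polynomial-time mechanism with error $\tilde O(\sqrt d\,m^{1/4}\,\mathrm{DS}/\varepsilon)$, where each user contributes to at most $m\le d$ queries. For joins whose results reference at most two users, we give a polynomial-time mechanism with error $\tilde O(\sqrt d\cdot\mathrm{DS}/\varepsilon^{5/4})$. With any fixed number $\ell\ge3$ of users per result, the exponent becomes $3/2-1/(2\ell)$, but the running time is no longer polynomial. The hidden factors include a logarithm of the number of users.

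**KEYWORDS:** Differential privacy; Group-by queries; Self-joins

## 1 INTRODUCTION

A group-by query over a relational database returns a vector, and a single person can affect many of its entries. Under *differential privacy (DP)*, the error of such a vector depends on its length $d$, on how much one person contributes, and on the privacy budget $\varepsilon$. Dong, Sun and Yi [9] settled the first two dependencies up to logarithmic factors. This paper is about the third, which matters whenever a budget is shared among many releases.

### 1.1 Multiple Queries with Self-joins

Let $\mathbf Q$ be a vector of $d$ select-join-aggregate (SJA) queries with nonnegative weights, and let $\mathbf I$ be an instance with $N$ users. Its *downward sensitivity* DS is the largest $\ell_2$ change in $\mathbf Q(\mathbf I)$ caused by deleting one user. Throughout, $\varepsilon\le1$ and $\delta,\beta\le1/4$, where $\beta$ is the failure probability. Put

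$$K=\frac1\varepsilon\log\frac{\log(2\,\mathrm{DS})}{\delta\beta},\qquad L=\log\frac{(N+1)d}{\varepsilon\delta\beta}.$$

The notation $\tilde O$ hides polynomials in $L$ and $\log\log\mathrm{DS}$. It never hides a power of $\varepsilon$.

If every join result references one user, the leading error term is $\mathrm{DS}\sqrt{d\log(1/\delta)}/\varepsilon$. With self-joins, a result references several users, such as a customer and a supplier. For constant $\beta$, the main theorem of [9] (Theorem 5.11) then gives error

$$O\left(\mathrm{DS}\cdot K\cdot\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}\right)\tag{1}$$

in polynomial time. The extra factor $K$ makes (1) quadratic in $1/\varepsilon$.

### 1.2 Where the Budget Is Lost

*Challenge 1: Unstable truncation.* The mechanism of [9] fractionally deletes about $K$ users so that all remaining contributions are small. On a neighboring instance it may delete entirely different users, so the noise has to cover $K$ contributions.

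*Challenge 2: Users of different shapes.* A scalar query can be truncated stably [8, 14], so one may try to reduce $\mathbf Q$ to scalar queries. Asking the coordinates separately is wasteful for users who contribute to few groups. Mixing all coordinates and truncating by total weight is wasteful for users who contribute to many. When both kinds are present, either choice can give error $\tilde O(d\cdot\mathrm{DS}/\varepsilon)$.

### 1.3 Our Results

Our first mechanism (Section 4) accepts arbitrary joins. It hashes the queries into buckets and mixes coordinates only within a bucket. If each user contributes to at most $m$ queries, its error is

$$\tilde O\left(\sqrt d\,m^{1/4}\,\mathrm{DS}/\varepsilon\right)\le\tilde O\left(d^{3/4}\,\mathrm{DS}/\varepsilon\right).\tag{2}$$

It does not need to know $m$, solves only linear programs (LPs), and satisfies the stronger guarantee of concentrated DP. Up to logarithms, (2) improves on (1) when $m\ll\varepsilon^{-4}$, and it matches the self-join-free error when $m$ is polylogarithmic.

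Our main result (Section 5) keeps the factor $\sqrt d$ on every instance. Suppose that each join result references at most $\ell$ users, a number that can be read off the queries. We replace the choice of a deletion set by the value of a game between two deleting players, and obtain error

$$O\left(\mathrm{DS}\cdot(\ell K)^{\frac12-\frac1{2\ell}}\sqrt L\cdot\left(\frac{\sqrt{d\log(1/\delta)}}{\varepsilon}+\ell K\right)\right).\tag{3}$$

For $\ell=2$, a semidefinite relaxation attains (3) in polynomial time. This case covers edge counting and all the TPC-H self-join queries evaluated in [9]. For example, let $\beta$ be constant, let $d\ge\log(1/\delta)$, and let $N,d,\mathrm{DS},1/\varepsilon$ be polynomial in $1/\delta$. Then the factor $\log^{3/2}(1/\delta)/\varepsilon^2$ in (1) becomes $(\log(1/\delta)/\varepsilon)^{5/4}$.

| Mechanism | Joins | Error / DS, up to logarithms | Time |
|---|---|---|---|
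| Composition of [8] | any | $d/\varepsilon$ | polynomial |
| Dong, Sun and Yi [9] | any | $\sqrt d/\varepsilon^2$ | polynomial |
| Theorem 4.4 | any | $\sqrt d\,m^{1/4}/\varepsilon$ | polynomial |
| Theorem 5.4 | fixed $\ell\ge2$ | $\sqrt d/\varepsilon^{3/2-1/(2\ell)}$ | $N^{O(K)}\cdot$ polynomial |
| Theorem 5.7 | $\ell=2$ | $\sqrt d/\varepsilon^{5/4}$ | polynomial |

We do not reach $\tilde O(\sqrt d\cdot\mathrm{DS}/\varepsilon)$ in general, and we do not claim that our exponents are optimal. Unlike (1), our bounds depend on $\log N$. Under the usual convention $\delta\le1/N$, this is at most $\log(1/\delta)$.

## 2 RELATED WORK

LP truncation of a scalar query comes from node-DP graph analysis [14], and R2T [8] developed it for SJA queries. For vectors, the closest work is [9], from which we take the model and the private search over fractional deletions. DP-S4S [18] adapts that mechanism to sampling and Rényi DP, and reports comparable accuracy at a lower cost.

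Aden-Ali et al. [1] sum vectors on graph edges by applying a scalar Lipschitz extension to the coefficients of a Kashin representation. Section 4 uses the same plan of transforming and then truncating. Their noise scales with the degree bound, which for a group-by count can be $\sqrt m\cdot\mathrm{DS}$. Our hashing step reduces $\sqrt m$ to $m^{1/4}$, up to logarithms. Hashing and randomized Hadamard transforms are standard in dimension reduction [3, 6], and the latter have been used for private mean estimation [13].

Nested minima and maxima over deletions appear in the shifted inverse mechanism [11] and in the monotonization technique of Linder et al. [16]. Our game builds on these scalar ideas. The black-box vector evaluator of Afzali et al. [2] has a convex-hull guarantee, with a deletion depth that grows as $d^{2.5}$.

Our analysis of the game combines chaining with a subsampling argument in the style of Maurey and of Katz and Trevisan [15]. Related widths of polynomial images are studied in [4]. The relaxation in Section 5.3 uses constraints familiar from [17] and from sparse PCA [7].

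## 3 PRELIMINARIES

### 3.1 SJA Queries

An instance $\mathbf I$ has a set $V$ of $N$ users and a finite collection of join results. A result $e$ references a set $D_e\subseteq V$ and has a weight vector $w_e\in\mathbb N^d$. In the notation of [9], a result of the $j$-th query with weight $\psi$ has $\psi$ in coordinate $j$ and zeros elsewhere. The answer and the contribution of a user $v$ are

$$\mathbf Q(\mathbf I)=\sum_e w_e,\qquad s_v=\sum_{e:\,v\in D_e}w_e.$$

For $S\subseteq V$, the instance $\mathbf I\setminus S$ omits the users in $S$ and all results that reference any of them. The instances $\mathbf I$ and $\mathbf I\setminus\{u\}$ are *neighbors*.

We write $\|\cdot\|$ for the $\ell_2$ norm and $y(T)=\sum_{j\in T}y_j$. Let $\mathrm{DS}_p=\max\{1,\max_v\|s_v\|_p\}$ and $\mathrm{DS}=\mathrm{DS}_2$. The 1 matters only when all contributions vanish. If every $s_v$ has at most $m\ge1$ nonzero entries, then $\mathrm{DS}_1\le\sqrt m\,\mathrm{DS}$. As in [9], the join results count toward the input size.

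We often use the following fact about nonnegative vectors $y_i$:

$$\sum_i\|y_i\|^2\le\Big\|\sum_i y_i\Big\|^2.\tag{4}$$

### 3.2 Differential Privacy

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathbf I)\in Y]\le e^\varepsilon\Pr[\mathcal M(\mathbf I')\in Y]+\delta$ for every event $Y$ and all neighbors, in either order. It is *$\rho$-zCDP* if, for every $\alpha>1$, the Rényi divergence of order $\alpha$ between these two distributions is at most $\alpha\rho$.

**Lemma 3.1 ([5, 10]).**

1. *Adding $\mathrm{Lap}(1/\varepsilon)$ to a scalar of sensitivity 1 is $(\varepsilon,0)$-DP. Every $(\varepsilon,0)$-DP mechanism is $\varepsilon^2/2$-zCDP.*
2. *Adding $\mathcal N(0,\sigma^2I_d)$ to a vector of $\ell_2$ sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. If $\varepsilon<1$ and $\sigma>\Delta\sqrt{2\log(1.25/\delta)}/\varepsilon$, two such Gaussians with means within distance $\Delta$ satisfy the $(\varepsilon,\delta)$-DP inequality.*
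3. *The parameters of DP, and those of zCDP, add under adaptive composition. Also, $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.*

For nonnegative queries $g_1,g_2,\dots$ of sensitivity 1, let $\mathrm{SVT}(\varepsilon,\gamma)$ denote the sparse vector technique applied to $-g_1,-g_2,\dots$ with threshold $-\frac6\varepsilon\log\frac2\gamma$.

**Lemma 3.2 (see [9, Lemma 3.8]).** *$\mathrm{SVT}(\varepsilon,\gamma)$ is $(\varepsilon,0)$-DP. If $g_q=0$, then with probability at least $1-\gamma$ it returns an index $i\le q$ with $g_i\le\frac{12}\varepsilon\log\frac{2q}\gamma$.*

### 3.3 Fractional Deletions

Let $\|\cdot\|_*$ be a norm that is monotone on nonnegative vectors. For $x\in\mathbb R_{\ge0}^V$, put $z_e(x)=\max\{0,1-x(D_e)\}$. Define

$$\mathrm{Del}_*(\mathbf I,r)=\min\Big\{x(V):\ \Big\|\sum_{e:\,v\in D_e}z_e(x)\,w_e\Big\|_*\le r\ \text{ for all }v\Big\}.$$

We drop the subscript for the $\ell_2$ norm, in which case this is the convex program of [9].

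**Lemma 3.3.** *$\mathrm{Del}_*(\cdot,r)$ has sensitivity 1, and it vanishes if all $\|s_v\|_*\le r$. If all $|D_e|\le\ell$, there is a set $S_0$ of at most $2\ell\,\mathrm{Del}(\mathbf I,r)$ users such that every contribution in $\mathbf I\setminus S_0$ has $\ell_2$ norm at most $2r$.*

*Proof.* By monotonicity, a feasible $x$ for $\mathbf I$ restricts to a feasible one for $\mathbf I\setminus\{u\}$. Conversely, a feasible $x$ for $\mathbf I\setminus\{u\}$ extends by $x_u=1$. This gives the sensitivity. If all $\|s_v\|_*\le r$, then $x=0$ is feasible. For the last claim, take an optimal $x$ and $S_0=\{v:x_v\ge1/(2\ell)\}$. Every result that avoids $S_0$ has $z_e(x)\ge1/2$. □

### 3.4 Sign Vectors

For $b\ge1$, let $n$ be the power of two with $b\le n<2b$. Keep $b$ columns of the $n\times n$ Hadamard matrix, and possibly negate some of them. We call the resulting rows $\theta_1,\dots,\theta_n\in\{\pm1\}^b$ a *Hadamard frame*. For $g\in\mathbb R^n$, set $\mathrm{Dec}(g)=\frac1n\sum_i g_i\theta_i$. Since $\sum_i\theta_i\theta_i^\top=nI_b$, this linear map satisfies

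$$\mathrm{Dec}\big((\langle\theta_i,y\rangle)_i\big)=y,\qquad\|\mathrm{Dec}(g)\|\le\|g\|/\sqrt n\le\max_i|g_i|.\tag{5}$$

**Lemma 3.4 (Hoeffding; [19, Theorem 4.1]).** *Let $\theta$ be uniform on $\{\pm1\}^d$ and let $\lambda>0$. For a fixed vector $y$,*

$$\Pr\big[|\langle\theta,y\rangle|>4\sqrt\lambda\,\|y\|\big]\le2e^{-8\lambda}.$$

*For fixed symmetric $N\times N$ matrices $A_j$ with $\|\sum_jA_j^2\|_{\rm op}\le\nu$,*

$$\Pr\Big[\big\|\textstyle\sum_j\theta_jA_j\big\|_{\rm op}>4\sqrt{\lambda\nu}\Big]\le2Ne^{-8\lambda}.$$

We also use that a standard Gaussian vector in $\mathbb R^d$ has norm at most $\sqrt d+\sqrt{2\log(1/\gamma)}$ with probability at least $1-\gamma$.

## 4 MULTIPLE QUERIES WITH ARBITRARY JOINS

We begin with the simpler mechanism. The following example shows why it uses buckets.

*Example 4.1.* Count lineitems by day over $d$ days, where $d$ is a square. Each customer buys $\sqrt d$ items on a single day, and each supplier sells one item every day, so $\mathrm{DS}=\sqrt d$. If the days are truncated separately, each needs threshold $\sqrt d$, and the resulting $\ell_2$ sensitivity bound is $d$. If they are truncated together, the suppliers force threshold $d$. With $\sqrt d$ buckets of $\sqrt d$ days, however, threshold $\sqrt d$ suffices in every bucket. The bound becomes $d^{3/4}=d^{1/4}\,\mathrm{DS}$. □

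For each power of four $B\le d$, place the $d$ queries independently and uniformly into $B$ buckets. Define the *bucket norm*

$$\|y\|_{(B)}=\sqrt B\,\max_{\text{buckets }C}\ \sum_{j\in C}|y_j|.$$

For this norm, $\mathrm{Del}_{(B)}$ is an LP. For $T\subseteq[d]$, we also use the scalar truncation LP of [8, 14]:

$$\mathrm{LP}_T(\mathbf I,\tau)=\max\Big\{\sum_e z_e\,w_e(T):\ 0\le z_e\le1,\ \sum_{e:\,v\in D_e}z_e\,w_e(T)\le\tau\ \text{ for all }v\Big\}.$$

Given $B$ and $r$, set $\tau=r/\sqrt B$. In each nonempty bucket $C$, take a Hadamard frame. Its $i$-th vector splits $C$ into positive coordinates $T_i^+$ and negative coordinates $T_i^-$. Put

$$g_i=\mathrm{LP}_{T_i^+}(\mathbf I,\tau)-\mathrm{LP}_{T_i^-}(\mathbf I,\tau).$$

The truncated answer $\mathbf Q_B(\mathbf I,r)$ equals $\mathrm{Dec}(g)$ on the coordinates in $C$. Computing it takes at most $4d$ LPs.

**Lemma 4.2.** *For every choice of buckets, $\mathbf Q_B(\cdot,r)$ has global $\ell_2$ sensitivity at most $r$, and*

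$$\|\mathbf Q_B(\mathbf I,r)-\mathbf Q(\mathbf I)\|\le\mathrm{DS}_1\cdot\mathrm{Del}_{(B)}(\mathbf I,r).$$

*Proof.* An LP solution for $\mathbf I\setminus\{u\}$ extends by zeros to $\mathbf I$. A solution for $\mathbf I$ loses at most $\tau$ when the results of $u$ are dropped. So adding a user raises each LP value by an amount in $[0,\tau]$, and changes each $g_i$ by at most $\tau$. By (5), each bucket moves by at most $\tau$. The whole vector moves by at most $\sqrt B\tau=r$.

For the bias, let $x$ attain $\mathrm{Del}_{(B)}(\mathbf I,r)$ and put $y=\sum_vx_vs_v$. If $T$ lies in a bucket $C$, then $z(x)$ is feasible for $\mathrm{LP}_T$. Since $1-z_e(x)\le x(D_e)$,

$$0\le\sum_ew_e(T)-\mathrm{LP}_T(\mathbf I,\tau)\le y(T).$$

Thus every $g_i$ is within $y(C)$ of its untruncated value. By (5), the error in bucket $C$ is at most $y(C)$. The total error is at most $\|y\|_1\le\mathrm{DS}_1\cdot x(V)$. □

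Next we show that some number of buckets suits all users at once. Let

$$L_0=\log\frac{3(N+1)d}\beta,\qquad G=\min\big\{2\sqrt{L_0}\,\mathrm{DS},\ L_0\,\mathrm{DS}_\infty\big\},\qquad\Lambda=\sqrt{\mathrm{DS}_1\cdot G}.$$

**Lemma 4.3.** *For every $\mathbf I$, there is a power of four $B\le d$ such that $\max_v\|s_v\|_{(B)}\le9\Lambda$ with probability at least $1-\beta/3$.*

*Proof.* If $\mathrm{DS}_1\le G$, take $B=1$. Otherwise, let $B$ be the largest power of four not exceeding $\mathrm{DS}_1/G$. This ratio is at most $d$.

Fix a user $v$, a bucket $C$, and $a>0$. Let $Y$ be the sum of the entries of $s_v$ that are at most $a$ and land in $C$. Since $e^y\le1+2y$ on $[0,1]$, independence gives $\mathbb E e^{Y/a}\le\exp(2\,\mathrm{DS}_1/(aB))$. Hence

$$\Pr\big[Y>2\,\mathrm{DS}_1/B+aL_0\big]\le e^{-L_0}.$$

For $a=\mathrm{DS}_\infty$, no entries are left out of $Y$. For $a=\mathrm{DS}/\sqrt{L_0}$, those left out sum to at most $\|s_v\|^2/a\le\sqrt{L_0}\,\mathrm{DS}$. With the better of these choices,

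$$s_v(C)\le2\,\mathrm{DS}_1/B+G\le9G$$

except with probability $e^{-L_0}$. Take a union bound over at most $Nd$ pairs $(v,C)$, and note that $9G\sqrt B\le9\Lambda$. □

Algorithm 1 selects $B$ and $r$ in a single private search.

> **Algorithm 1: Hashed truncation.** Input: $\mathbf I,\rho,\beta$.
>
> 1. Draw the buckets for every power of four $B\le d$.
> 2. List the pairs $(r,B)$, $r\in\{1,2,4,\dots\}$, in lexicographic order. Select one by running $\mathrm{SVT}(\sqrt\rho,\beta/3)$ on $\mathrm{Del}_{(B)}(\mathbf I,r)$.
> 3. Return $\mathbf Q_B(\mathbf I,r)+\mathcal N(0,(r^2/\rho)I_d)$.

**Theorem 4.4.** *For arbitrary joins and any $\rho>0$, Algorithm 1 is $\rho$-zCDP. With probability at least $1-\beta$, it runs in polynomial time and has error*

$$O\left(\frac1{\sqrt\rho}\left(\Lambda\sqrt{d+\log\frac1\beta}+\mathrm{DS}_1\log\frac{\log(2d\,\mathrm{DS})}\beta\right)\right).$$

*If each user contributes to at most $m$ queries, then $\Lambda\le\sqrt2\,(mL_0)^{1/4}\,\mathrm{DS}$. In particular, $\rho=\varepsilon^2/(16\log(1/\delta))$ gives $(\varepsilon,\delta)$-DP with error (2).*

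*Proof.* Privacy: The buckets are independent of the data. Line 2 is $\rho/2$-zCDP by Lemmas 3.1–3.3, and line 3 is $\rho/2$-zCDP by Lemma 4.2.

Utility: Let $q$ be the position of the first pair with $\mathrm{Del}_{(B)}(\mathbf I,r)=0$. Every pair with $B=1$ and $r\ge\mathrm{DS}_1$ has value zero, so $q=O(\log^2(2d\,\mathrm{DS}))$. On the event of Lemma 4.3, the pair at position $q$ has $r\le18\Lambda$. By Lemma 3.2, except with probability $\beta/3$, the selected pair comes no later and has $\mathrm{Del}_{(B)}(\mathbf I,r)\le\frac{12}{\sqrt\rho}\log\frac{6q}\beta$.

Lemma 4.2 now bounds the bias by the second term. Except with probability $\beta/3$, the noise is bounded by the first term. On these events, at most $q+4d$ LPs are solved. The last two claims follow from $\mathrm{DS}_1\le\sqrt m\,\mathrm{DS}$ and Lemma 3.1. □

We also have $\Lambda\le\sqrt{L_0\,\mathrm{DS}_1\mathrm{DS}_\infty}$. So the error is $\tilde O(\sqrt d\cdot\mathrm{DS}/\varepsilon)$ for every $m$ whenever $\mathrm{DS}_1\mathrm{DS}_\infty=O(\mathrm{DS}^2)$. This holds, for example, for a count in which each user appears at most once per group.

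## 5 MULTIPLE QUERIES WITH FEW USERS PER RESULT

Fix a public $\ell\ge2$ such that $|D_e|\le\ell$ in all instances. We now use signed queries $\langle\theta,\mathbf Q\rangle$ without separating their positive and negative parts, so that cancellation can reduce the noise.

### 5.1 A Deletion Game

One player deletes users to lower $\langle\theta,\mathbf Q\rangle$, and the other deletes users to raise it. We allow relaxed strategies from the start, since Section 5.3 needs them.

*Definition 5.1.* A *deletion system* assigns to each user set $V$ and integer $a\ge1$ a compact set $\mathcal P_a(V)$ of real functions on the subsets of $V$ of size at most $\ell$. It must satisfy three conditions.

1. $\mathcal P_a(V)\subseteq\mathcal P_{a+1}(V)$, and $\mathcal P_a(V)$ contains $z^S(D)=\mathbb 1[D\cap S=\emptyset]$ whenever $|S|\le a$.
2. Restriction maps $\mathcal P_a(V)$ into $\mathcal P_a(V\setminus\{u\})$.
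3. Extension by $z(D)=0$ for $D\ni u$ maps $\mathcal P_a(V\setminus\{u\})$ into $\mathcal P_{a+1}(V)$.

Define the value of the game, and its average over the two budgets, by

$$M_{a,b}(\mathbf I,\theta)=\min_{z\in\mathcal P_a(V)}\ \max_{z'\in\mathcal P_b(V)}\ \sum_e\langle\theta,w_e\rangle\,z(D_e)\,z'(D_e),$$

$$h_k(\mathbf I,\theta)=\frac1{k^2}\sum_{a=k}^{2k-1}\sum_{b=k}^{2k-1}M_{a,b}(\mathbf I,\theta).$$

For an instance $\mathbf J$ with user set $U$, define its *width* in direction $\theta$ by

$$W_t(\mathbf J,\theta)=\max_{z\in\mathcal P_t(U)}\Big|\sum_{e\in\mathbf J}\langle\theta,w_e\rangle\,(1-z(D_e))\Big|.$$

The game is stable as soon as some nearby sub-instance has small width. The mechanism never has to choose that sub-instance, which resolves Challenge 1.

**Lemma 5.2.** *Let $\mathbf J=\mathbf I\setminus S_0$ with $|S_0|\le k$, and let $W=W_{2k}(\mathbf J,\theta)$. Then $|h_k(\mathbf I,\theta)-\langle\theta,\mathbf Q(\mathbf J)\rangle|\le W$. Moreover, for every user $u$ of $\mathbf I$,*

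$$|h_k(\mathbf I,\theta)-h_k(\mathbf I\setminus\{u\},\theta)|\le2W/k.$$

*Proof.* We omit $\theta$ from the notation. Let $k\le a,b\le2k$. Either player may use $z^{S_0}$. The payoff is then $\sum_{e\in\mathbf J}\langle\theta,w_e\rangle z(D_e)$, where $z\in\mathcal P_{2k}(V\setminus S_0)$ is the restriction of the opponent's strategy. Applying this to each player gives

$$|M_{a,b}(\mathbf I)-\langle\theta,\mathbf Q(\mathbf J)\rangle|\le W.\tag{6}$$

The first claim follows by averaging.

Let $\mathbf I'=\mathbf I\setminus\{u\}$. We claim that

$$M_{a+1,b}(\mathbf I)\le M_{a,b}(\mathbf I')\le M_{a,b+1}(\mathbf I).\tag{7}$$

For the left inequality, let the minimizer in $\mathbf I$ play the zero extension of an optimal strategy for $\mathbf I'$. Every reply then has the same payoff as its restriction has in $\mathbf I'$. For the right inequality, let the minimizer in $\mathbf I'$ play the restriction of an optimal strategy for $M_{a,b+1}(\mathbf I)$. Every reply then has the same payoff as its zero extension has in $\mathbf I$.

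Summing the right inequality of (7), telescoping in $b$, and using (6), we get

$$h_k(\mathbf I')-h_k(\mathbf I)\le\frac1{k^2}\sum_{a=k}^{2k-1}\big(M_{a,2k}(\mathbf I)-M_{a,k}(\mathbf I)\big)\le\frac{2W}k.$$

In the same way, the left inequality gives

$$h_k(\mathbf I)-h_k(\mathbf I')\le\frac1{k^2}\sum_{b=k}^{2k-1}\big(M_{k,b}(\mathbf I)-M_{2k,b}(\mathbf I)\big)\le\frac{2W}k.\qquad\square$$

### 5.2 An Algorithm by Enumeration

The *integral system* $\mathcal P_a(V)=\{z^S:|S|\le a\}$ satisfies Definition 5.1. For unit contributions, a union bound over all deletion sets bounds its width by about $t^{3/2}\sqrt{\log N}$. We do better by describing the effect of a deletion set through a small sample of its members.

**Lemma 5.3.** *Let $\mathbf J$ have $N$ users, each with contribution of norm at most $r$. Let $t\ge2$ and $\lambda\ge\max\{1,\log(N+1)\}$. For the integral system and a uniform $\theta\in\{\pm1\}^d$,*

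$$\Pr\Big[W_t(\mathbf J,\theta)>90\,r\,t^{\frac32-\frac1{2\ell}}\sqrt\lambda\Big]\le e^{-\lambda}.$$

*Proof.* Scale the weights so that $r=1$. We must bound $|\langle\theta,\Delta_S\rangle|$ for all $|S|\le t$, where $\Delta_S=\sum_{e:\,D_e\cap S\ne\emptyset}w_e$. By nonnegativity, $\|\Delta_S\|\le t$.

First, we approximate $\Delta_S$. For $p\in(0,1]$ and a user set $R$, let

$$\Delta_{R,p}=\sum_ew_e\Big(1-(1-1/p)^{|D_e\cap R|}\Big),$$

with $0^0=1$. This vector depends only on $R$ and $p$, and $\Delta_{S,1}=\Delta_S$.

Let $R$ contain each member of $S$ independently with probability $p$. The variables $\zeta_v=1-\mathbb 1[v\in R]/p$, $v\in S$, are independent, with mean zero and variance at most $1/p$. Put $w_T=\sum_{e:\,D_e\cap S=T}w_e$. Then

$$\Delta_S-\Delta_{R,p}=\sum_{T\subseteq S,\ 1\le|T|\le\ell}w_T\prod_{v\in T}\zeta_v.$$

Distinct products are orthogonal. Together with (4), this gives

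$$\mathbb E\|\Delta_S-\Delta_{R,p}\|^2\le p^{-\ell}\sum_{v\in S}\sum_{T\ni v}\|w_T\|^2\le p^{-\ell}\sum_{v\in S}\|s_v\|^2\le tp^{-\ell}.$$

By two applications of Markov's inequality, some $R$ satisfies

$$|R|\le3pt,\qquad\|\Delta_S-\Delta_{R,p}\|\le\sqrt{3t}\,p^{-\ell/2}.\tag{8}$$

Second, we chain these approximations. Let $q=\lfloor(\log_2t)/\ell\rfloor$ and $p_i=2^{-i}$, so that $t^{-1/\ell}\le p_q<2t^{-1/\ell}$. For each $S$ and $0\le i\le q$, fix a set $R_i$ satisfying (8) with $p=p_i$, where $R_0=S$. These choices do not depend on $\theta$. Put $y_i=\Delta_{R_i,p_i}$ and $y_{q+1}=0$. Then $\Delta_S=\sum_{i=0}^q(y_i-y_{i+1})$, and

$$\|y_i-y_{i+1}\|\le2\sqrt{3t}\,2^{(i+1)\ell/2}\quad(i<q),\qquad\|y_q\|\le t+\sqrt3\,t\le3t.$$

As $S$ varies, $y_i-y_{i+1}$ takes at most $(N+1)^{5p_it}\le e^{5p_it\lambda}$ values. By Lemma 3.4, all of these, for all $i$, satisfy

$$|\langle\theta,y_i-y_{i+1}\rangle|\le4\sqrt{p_it\lambda}\,\|y_i-y_{i+1}\|,$$

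except with probability $\sum_{i=0}^q2e^{-3p_it\lambda}$. Since $p_it\ge2^{q-i}$ and $\lambda\ge1$, this sum is at most $e^{-\lambda}$.

Finally, on this event every $S$ satisfies

$$|\langle\theta,\Delta_S\rangle|\le8\sqrt6\,t\sqrt\lambda\sum_{i=1}^q2^{i(\ell-1)/2}+12\sqrt2\,t^{\frac32-\frac1{2\ell}}\sqrt\lambda.$$

The geometric sum has ratio at least $\sqrt2$, so it is at most $3.5\cdot2^{q(\ell-1)/2}\le3.5\,t^{\frac12-\frac1{2\ell}}$. The resulting constant is less than 90. □

Algorithm 2 plays the game along a randomly signed Hadamard frame.

> **Algorithm 2: Averaged deletion games.** Input: $\mathbf I,\varepsilon,\delta,\beta,\ell$, and a deletion system.
>
> 1. Set $\varepsilon_0=\varepsilon/6$ and $\gamma=\min\{\delta,\beta\}/8$.
> 2. Select $r\in\{1,2,4,\dots\}$ by running $\mathrm{SVT}(\varepsilon_0,\gamma)$ on $\mathrm{Del}(\mathbf I,r)$.
> 3. Set $\hat\kappa=\mathrm{Del}(\mathbf I,r)+1+\frac1{\varepsilon_0}\log\frac1\gamma+\mathrm{Lap}(1/\varepsilon_0)$ and $k=\max\{1,\lceil2\ell\hat\kappa\rceil\}$.
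> 4. Set $\hat N=N+2+\frac1{\varepsilon_0}\log\frac1\gamma+\mathrm{Lap}(1/\varepsilon_0)$ and $\lambda=\log(2d\max\{1,\hat N\}/\gamma)$.
> 5. Draw a Hadamard frame $\theta_1,\dots,\theta_n\in\{\pm1\}^d$ with independent uniform column signs.
> 6. Set $F(\mathbf I)=\mathrm{Dec}\big((h_k(\mathbf I,\theta_i))_i\big)$ and $\eta=180\,r\,(2k)^{\frac32-\frac1{2\ell}}\sqrt\lambda$.
> 7. Return $F(\mathbf I)+\mathcal N(0,\sigma^2I_d)$, where $\sigma=\dfrac{4\eta\sqrt{2\log(3/\delta)}}{k\varepsilon}$.

**Theorem 5.4.** *Suppose that every join result references at most $\ell$ users, where $\ell\ge2$. With the integral system, Algorithm 2 is $(\varepsilon,\delta)$-DP. For every $\mathbf I$, with probability at least $1-\beta$, its error is bounded by (3), and its running time is $(N+1)^{O(\ell K)}$ times a polynomial in the input size and $\ell K$.*

*Proof.* Privacy: Fix neighbors $\mathbf I^+$ and $\mathbf I^-=\mathbf I^+\setminus\{u\}$. Let $\omega$ consist of $r,k,\lambda$ and the frame. By composition, $\omega$ is $(\varepsilon/2,0)$-DP. It determines the function $F$ and the numbers $\eta$ and $\sigma$. Call $\omega$ *safe* if $\|F(\mathbf I^+)-F(\mathbf I^-)\|\le2\eta/k$.

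We show that, on either input, $\omega$ is safe with probability at least $1-2\gamma$. Except with probability $\gamma$, both Laplace variables in lines 3 and 4 are at least $-\frac1{\varepsilon_0}\log\frac1\gamma$. Then $\hat\kappa\ge\mathrm{Del}(\mathbf I^+,r)$, and $\hat N$ exceeds the number of users of $\mathbf I^+$ by at least 1.

Condition on such outcomes of lines 2–4. Lemma 3.3 gives $\mathbf J=\mathbf I^+\setminus S_0$ with $|S_0|\le k$ and contributions of norm at most $2r$. This $\mathbf J$ does not depend on the frame, and each $\theta_i$ is uniform on $\{\pm1\}^d$. By Lemma 5.3,

$$W_{2k}(\mathbf J,\theta_i)\le\eta\quad\text{for all }i,\tag{9}$$

except with probability $ne^{-\lambda}\le\gamma$. By Lemma 5.2 and (5), the bound (9) implies that $\omega$ is safe.

For a safe $\omega$, line 7 satisfies the $(\varepsilon/2,\delta/2)$-DP inequality on this pair, by Lemma 3.1. Let $(\mathbf I,\mathbf I')$ be the pair in either order. Let $p(\omega)$ be the probability of an event $Y$ given $\omega$ and the input $\mathbf I'$. Then

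$$\Pr[\mathcal M(\mathbf I)\in Y]\le2\gamma+\frac\delta2+e^{\varepsilon/2}\,\mathbb E_{\mathbf I}\,p(\omega)\le\delta+e^\varepsilon\,\mathbb E_{\mathbf I'}\,p(\omega).$$

The last expectation is $\Pr[\mathcal M(\mathbf I')\in Y]$, as required.

Utility: By Lemma 3.2, except with probability $\gamma$, we have $r\le2\,\mathrm{DS}$ and $\mathrm{Del}(\mathbf I,r)=O(K)$. Except with probability $2\gamma$, both Laplace variables have magnitude at most $\frac1{\varepsilon_0}\log\frac1\gamma$. Then $k=O(\ell K)$ and $\lambda=O(L)$.

The argument above, applied to $\mathbf I$ itself, gives (9) except with a further probability $\gamma$. By Lemma 5.2 and (5), $\|F(\mathbf I)-\mathbf Q(\mathbf J)\|\le\eta$. By nonnegativity, $\|\mathbf Q(\mathbf J)-\mathbf Q(\mathbf I)\|\le k\,\mathrm{DS}$. Hence, with probability at least $1-4\gamma-\beta/2\ge1-\beta$, the error is at most

$$k\,\mathrm{DS}+\eta+\sigma\Big(\sqrt d+\sqrt{2\log(2/\beta)}\Big).$$

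Now $\eta/k=O(\mathrm{DS}\cdot k^{\frac12-\frac1{2\ell}}\sqrt L)$ and $\sqrt{\log(1/\delta)\log(1/\beta)}/\varepsilon=O(K)$. Substituting gives (3).

For the running time, there are $nk^2$ games, each with at most $(N+1)^{4k}$ pairs of strategies. □

### 5.3 A Polynomial-time Algorithm for Two Users per Result

For $\ell=2$, we replace a deletion set $S$ by a relaxation of the matrix $\mathbb 1_S\mathbb 1_S^\top$. Let $\mathcal X_a(V)$ be the set of symmetric matrices $X$, with diagonal $x$, such that

$$\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0,\qquad0\le X_{uv}\le x_u\ \ (u\ne v),\qquad\sum_vx_v\le a,\qquad\sum_{u,v}X_{uv}\le a^2.$$

The *semidefinite system* $\mathcal P_a(V)$ consists of the functions

$$z(\emptyset)=1,\qquad z(\{v\})=1-x_v,\qquad z(\{u,v\})=1-x_u-x_v+X_{uv},$$

for $X\in\mathcal X_a(V)$.

**Lemma 5.5.** *The semidefinite system is a deletion system.*

*Proof.* The sets grow with $a$, and $X=\mathbb 1_S\mathbb 1_S^\top$ gives $z^S$. Principal submatrices satisfy all the constraints, which proves condition 2.

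For condition 3, add a user $u$ with $x_u=1$ and $X_{uv}=x_v$. This duplicates the first row and column of the block matrix, so it stays positive semidefinite. The entrywise constraints hold because semidefiniteness gives $0\le x_v\le1$. The trace is at most $a+1$, and the sum of the entries is at most $a^2+2a+1$. Finally, $z(\{u\})=z(\{u,v\})=0$. □

The relaxation obeys the same width bound as the integral system.

**Lemma 5.6.** *For $\ell=2$, under the hypotheses of Lemma 5.3, the semidefinite system satisfies*

$$\Pr\big[W_t(\mathbf J,\theta)>12\,r\,t^{5/4}\sqrt\lambda\big]\le e^{-\lambda}.$$

*Proof.* Scale so that $r=1$. For $u\ne v$, let $w_{uv}$ be the total weight vector of the results with $D_e=\{u,v\}$. We must bound, for all $X\in\mathcal X_t$, the absolute value of

$$\sum_vx_v\langle\theta,s_v\rangle-\sum_{\{u,v\}}X_{uv}\langle\theta,w_{uv}\rangle.\tag{10}$$

By Lemma 3.4, except with probability $2N^2e^{-8\lambda}$, all users and pairs satisfy

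$$|\langle\theta,s_v\rangle|\le4\sqrt\lambda,\qquad|\langle\theta,w_{uv}\rangle|\le4\sqrt\lambda\,\|w_{uv}\|.$$

The first sum in (10) then has magnitude at most $4t\sqrt\lambda$. We divide the pairs into three classes, which depend on neither $\theta$ nor $X$.

*Small pairs* are those with $\|w_{uv}\|\le t^{-3/4}$. Since $\sum_{\{u,v\}}X_{uv}\le t^2/2$, they contribute at most $2t^{5/4}\sqrt\lambda$.

*Aligned pairs* are the other pairs that have an endpoint $u$ with $\langle w_{uv},s_u\rangle\ge t^{-1/4}\|w_{uv}\|$. Assign each to one such endpoint. By nonnegativity, the pairs assigned to $u$ satisfy

$$\sum_v\|w_{uv}\|\le t^{1/4}\sum_v\langle w_{uv},s_u\rangle\le t^{1/4}\|s_u\|^2\le t^{1/4}.$$

Since $X_{uv}\le x_u$ and $\sum_ux_u\le t$, the aligned pairs contribute at most $4t^{5/4}\sqrt\lambda$.

*The remaining pairs* form a graph $H$. Let $A_j$ be the symmetric matrix whose $(u,v)$ entry is the $j$-th coordinate of $w_{uv}$ if $\{u,v\}\in H$, and zero otherwise. Row $u$ of $A_j$ sums to at most the $j$-th coordinate of $s_u$. So row $v$ of the nonnegative matrix $\sum_jA_j^2$ sums to at most

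$$\sum_{u:\{u,v\}\in H}\langle w_{uv},s_u\rangle\le t^{-1/4}\sum_{u:\{u,v\}\in H}\|w_{uv}\|\le t^{1/2}\sum_u\|w_{uv}\|^2\le t^{1/2}.$$

These steps use, in order, that the pairs are not aligned, that they are not small, and (4). The operator norm of a symmetric matrix is at most its largest absolute row sum, so $\|\sum_jA_j^2\|_{\rm op}\le t^{1/2}$.

By Lemma 3.4, the matrix $A=\sum_j\theta_jA_j$ has $\|A\|_{\rm op}\le4t^{1/4}\sqrt\lambda$, except with probability $2Ne^{-8\lambda}$. Since $X\succeq0$, the pairs in $H$ contribute

$$\tfrac12|\mathrm{tr}(AX)|\le\tfrac12\|A\|_{\rm op}\,\mathrm{tr}X\le2t^{5/4}\sqrt\lambda.$$

The four bounds sum to at most $12t^{5/4}\sqrt\lambda$. The total failure probability is at most $4e^{-6\lambda}\le e^{-\lambda}$. □

**Theorem 5.7.** *Suppose that every join result references at most two users. With the semidefinite system, Algorithm 2 is $(\varepsilon,\delta)$-DP. For every $\mathbf I$, with probability at least $1-\beta$, it runs in time polynomial in the input size and $K$, and has error*

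$$O\left(\mathrm{DS}\cdot K^{1/4}\sqrt L\left(\frac{\sqrt{d\log(1/\delta)}}\varepsilon+K\right)\right)=\tilde O\left(\frac{\sqrt d\cdot\mathrm{DS}}{\varepsilon^{5/4}}\right).$$

*Proof.* The privacy and utility arguments of Theorem 5.4 use the deletion system only through Definition 5.1 and the bound of Lemma 5.3. Lemmas 5.5 and 5.6 supply both for $\ell=2$.

It remains to compute the $nk^2$ game values. The set $\mathcal X_a(V)$ is convex, its entries lie in $[0,1]$, and it has a polynomial-time separation oracle. For $N\ge1$ and $p=1/(4N)$, the matrix $p(1-p)I+p^2\mathbb 1\mathbb 1^\top$ satisfies all its constraints with inverse-polynomial slack.

The payoff is affine in each player's matrix. The inner maximum is therefore a semidefinite program, and its value is a convex Lipschitz function of the minimizer's matrix. The ellipsoid method [12] minimizes a convex function, given by an approximate evaluation oracle, over such a body to any prescribed additive accuracy in polynomial time. Section 6 shows that additive accuracy 1 is enough. □

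## 6 IMPLEMENTATION

Algorithm 1 uses only rational LPs, which can be solved exactly. Algorithm 2 uses only the optimal values of its convex programs, because the set $S_0$ appears in the analysis alone. It therefore tolerates deterministic approximations.

Suppose that $\mathrm{Del}$ is approximated from above within 1. Its sensitivity is then at most 2, and a zero value is reported as at most 1. Accordingly, we halve $\varepsilon_0$ in lines 2 and 3 and lower the SVT threshold by 1. Suppose also that each game value is computed within 1. By (5), $F$ moves by at most 1. Since $2\eta/k\ge2$, doubling $\sigma$ covers the additional sensitivity. Only the constants in Theorems 5.4 and 5.7 change.

We have not optimized these constants or evaluated the mechanisms experimentally.
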